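# A Short Stability Proof for Parallel Explicit Model Predictive Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the stability theorem of Jiang, Oravec, Houska, and Kvasnica for a parallel model predictive control (MPC) scheme that performs a fixed number of iterations per sample. We keep their setting: a strongly convex linear-quadratic problem with polyhedral constraints, a control invariant state constraint set, a terminal Lyapunov condition, and a linear bound on the primal-dual solution. We prove exponential stability on the whole feasible set above an explicit iteration threshold. The proof uses the optimality condition of a projection and one telescoping sum, with no active sets and no linear convergence rate. It also recovers the original logarithmic threshold for an explicit range of the rate parameter. The printed theorem is false as it stands. We correct a scaling factor in one hypothesis, require the terminal controller to respect the state constraints, and specify the rate parameter. Examples show why each correction is needed.

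## 1 Introduction

Embedded MPC controllers often have to stop their optimization routine after a fixed number of iterations. Jiang, Oravec, Houska, and Kvasnica [10] proposed such a controller, based on ALADIN [7], which alternates between small decoupled quadratic programs (QPs) and one equality constrained QP. Their main result [10, Theorem 2] states that the closed loop is asymptotically stable once the number of iterations exceeds a threshold that is independent of the state.

The existing proofs go through linear convergence. The argument in [10] derives a descent inequality, constructs auxiliary QPs for every active set, maximizes their contraction factors, and converts multiplier increments into a state error. A journal version [11] treats input constraints, and Shi et al. [15] apply its convergence estimate to state constraints. The shortest treatment we know is the Lyapunov argument of Houska and Shi [8, Section IV-A] for a variant of the method, but it imports the geometric error estimate from [11]. The analysis of ADMM-based MPC in [16] also starts from a linear rate.

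This raises the question whether a linear rate is needed at all. Stability only requires that the error in the applied input be a small multiple of the current state. A sublinear estimate is enough for this, provided that it holds for the last iterate and uniformly in the state.

Our contribution is a complete proof along these lines. After a change of variables, an iteration consists of a projection and a reflection. Its squared error is bounded by a sequence that is summable and nonincreasing, and hence of order $1/m$ after $m$ iterations. This last device is standard for splitting methods [6]. The iteration is of Peaceman–Rachford type [12], and reflecting every second iterate turns it into Dykstra's algorithm for the constraint set and its mirror image. A related link between these two methods appears in [9], and rates of the same order are known for alternating minimization and Dykstra's algorithm [2, 4, 13]. None of these results is used below. Our summability estimate is the counterpart of [10, Lemma 1], and the final Lyapunov step follows [10, 8]. Both are proved here.

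Section 2 introduces the problem. Section 3 states the error bound (Theorem 1), the stability theorem (Theorem 2), and a performance bound. Their proofs are self-contained, and those of the theorems occupy Appendices A and B. Remark 1 lists the corrections to the printed stability theorem. Section 4 justifies them and shows that the contraction asserted in [10, Theorem 1] can fail. Section 5 concludes.

## 2 Linear-Quadratic MPC

As in [10], we consider

$$
\begin{aligned}
J(x_0)=\min_{x,u,z}\;&\sum_{k=0}^{N-1}\ell(x_k,u_k,z_k)+\mathcal M(x_N)\\
\text{s.t. }\;&x_{k+1}=Ax_k+Bu_k+Cz_k,\quad 0=Dx_k+Ez_k,\\
&x_k\in\mathbb X,\ u_k\in\mathbb U,\ z_k\in\mathbb Z\quad(0\le k<N),\qquad x_N\in\mathbb X_N,
\end{aligned}\tag{1}
$$

where $\ell(x,u,z)=x^\top Qx+u^\top Ru+z^\top Sz$ and $\mathcal M(x)=x^\top Px$. We write $\|x\|_Q^2=x^\top Qx$.

**Assumption 1.** The constraint sets are closed convex polyhedra containing the origin. The matrices $Q,R,S,P$ are symmetric positive definite, and $E$ is invertible.

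Call $u\in\mathbb U$ *admissible* at $x\in\mathbb X$ if $z=-E^{-1}Dx\in\mathbb Z$ and $x^+=Ax+Bu+Cz\in\mathbb X$.

**Assumption 2.** We have $\mathbb X_N=\mathbb X$, and this set is control invariant: every $x\in\mathbb X$ has an admissible input.

**Assumption 3.** Every $x\in\mathbb X$ has an admissible input $\mu(x)$ with $\ell(x,\mu(x),z)+\mathcal M(x^+)\le\mathcal M(x)$.

By Assumption 2, problem (1) is feasible exactly when $x_0\in\mathbb X$. Let $x_1^\star$ be the optimal successor state, and let $\ell^\star=\ell(x_0,u_0^\star,z_0^\star)$ be the optimal first stage cost. Dropping the first stage of the optimal trajectory and appending $\mu(x_N^\star)$ gives a feasible trajectory from $x_1^\star$. Hence

$$
J(x_1^\star)\le J(x_0)-\ell^\star,\qquad \ell^\star\ge\|x_0\|_Q^2 .\tag{2}
$$

## 3 Suboptimal real-time MPC

### 3.1 Preliminaries

Stack the variables as $y=(y_0,\dots,y_N)$, with $y_0=(u_0,z_0)$, $y_k=(x_k,u_k,z_k)$, and $y_N=x_N$. For $k<N$, let $\mathbb Y_k$ consist of those $y_k$ for which $x_k\in\mathbb X$, $z_k=-E^{-1}Dx_k$, and $u_k$ is admissible at $x_k$. Put $\mathbb Y=\mathbb Y_0\times\dots\times\mathbb Y_{N-1}\times\mathbb X$. Then (1) becomes

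$$
J(x_0)=\|x_0\|_Q^2+\min\{F(y)\mid y\in\mathbb Y,\ \mathcal Ay=h\}.\tag{3}
$$

Here $F(y)=y^\top\Sigma y$ with $\Sigma$ block diagonal and positive definite, and $\mathcal Ay=h$ collects the equations in (1). Both $h$ and $\mathbb Y$ depend on $x_0$. Multipliers enter the Lagrangian as $\lambda^\top(\mathcal Ay-h)$. The minimizer is denoted by $y^\star$.

For stacked vectors we use the inner product $\langle y,y'\rangle=y^\top\Sigma y'$ and its norm $\|\cdot\|$. Setting $w(\lambda)=\frac12\Sigma^{-1}\mathcal A^\top\lambda$ gives $\lambda^\top\mathcal Ay=2\langle w(\lambda),y\rangle$. Therefore $w(\lambda)$ is orthogonal to $\ker\mathcal A$, and

$$
F(y)=\|y\|^2,\qquad F^\star(\lambda):=\max_y\{\lambda^\top\mathcal Ay-F(y)\}=\|w(\lambda)\|^2 .
$$

### 3.2 Algorithm

In this notation, the controller of [10] reads as follows.

> **Algorithm 1.** Choose $\gamma>0$, an integer $\overline m\ge1$, and a guess $(y^1,\lambda^1)$.
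>
> **1)** Measure $x_0$. If $f^1=F(y^1)+F^\star(\lambda^1)$ exceeds $\gamma^2\|x_0\|_Q^2$, multiply $(y^1,\lambda^1)$ by $\gamma\|x_0\|_Q/\sqrt{f^1}$.
>
> **2)** For $m=1,\dots,\overline m$:
>
> - **a)** Compute $\xi^m=\operatorname{argmin}_{\xi\in\mathbb Y}\ F(\xi)+(\lambda^m)^\top\mathcal A\xi+F(\xi-y^m)$.
> - **b)** Minimize $F(y-2\xi^m+y^m)$ subject to $\mathcal Ay=h$. Call the minimizer $y^{m+1}$ and the multiplier $\delta^m$, and set $\lambda^{m+1}=\lambda^m+\delta^m$.
>
> **3)** Apply the input component of $\xi_0^{\overline m}$.
>
> **4)** Shift $(y^{\overline m},\lambda^{\overline m})$ by one stage, pad with zeros, and return to Step 1 with this guess.

**Assumption 4.** For every $x_0\in\mathbb X$, problem (3) has a multiplier $\lambda^\star$ with $F(y^\star)+F^\star(\lambda^\star)\le\gamma^2\|x_0\|_Q^2$.

We fix such a multiplier for each $x_0$. It need not be unique.

### 3.3 Convergence properties of Algorithm 1

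The analysis in [10] rests on the contraction property

$$
V^{m+1}\le\kappa V^m\quad(m\ge2),\qquad V^m=F(y^m-y^\star)+F^\star(\lambda^m-\lambda^\star).\tag{4}
$$

We replace it by the following estimate, which is proved in Appendix A.

**Theorem 1.** *Let Assumptions 1, 2, and 4 hold. For every $x_0\in\mathbb X$, every initial guess, and every $m\ge1$, Algorithm 1 satisfies*

$$
\|\xi^m-y^\star\|^2\le\frac{4\gamma^2}{\max\{m,2\}}\,\|x_0\|_Q^2 .\tag{5}
$$

*If (4) holds for some $\kappa\in(0,1)$, then also*

$$
\|\xi^m-y^\star\|^2\le2\gamma^2\kappa^{m-2}\,\|x_0\|_Q^2 .\tag{6}
$$

Examples 1 and 2 below show that (4) can fail and that, in general, no geometric bound is uniform in $x_0$. For completeness, we record what remains true of linear convergence. This statement is proved in Appendix C and is not used elsewhere.

**Proposition 1.** *Let Assumptions 1, 2, and 4 hold, and let Step 2 run indefinitely. Then $\|\xi^m-y^\star\|\le K\theta^m$ for constants $K>0$ and $\theta\in(0,1)$, which may depend on $x_0$ and the initial guess.*

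### 3.4 Recursive feasibility and asymptotic stability of Algorithm 1

The next measurement is $x_0^+=Ax_0+(B\ \ C)\,\xi_0^{\overline m}$. Since $\xi_0^{\overline m}\in\mathbb Y_0$, it lies in $\mathbb X$. The controller is therefore recursively feasible for every $\overline m$.

Let $\sigma,\eta,\tau>0$ be constants such that $(B\ \ C)^\top Q\,(B\ \ C)\preceq\sigma\operatorname{diag}(R,S)$ and, at every sample,

$$
|J(x_0^+)-J(x_1^\star)|\le\eta\sqrt{\ell^\star}\,\|x_0^+-x_1^\star\|_Q+\frac\tau2\|x_0^+-x_1^\star\|_Q^2 .\tag{7}
$$

The threshold of [10, Theorem 2] is

$$
\overline m>\frac{2\log c(\kappa)}{\log(1/\kappa)},\qquad
c(\kappa)=\eta\sqrt\sigma\,\gamma(1+\sqrt\kappa)+\frac{\tau\sigma\gamma^2(1+\sqrt\kappa)^2}{2}.\tag{8}
$$

The main result follows. Its proof is in Appendix B.

**Theorem 2.** *Let Assumptions 1–4 hold, and let $\sigma,\eta,\tau$ be as above. Suppose that one of the following conditions is met:*

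- *a) $\overline m>c(1)^2=\left(2\eta\sqrt\sigma\,\gamma+2\tau\sigma\gamma^2\right)^2$;*
- *b) $\overline m$ satisfies (8) for some $\kappa$ with $2^{-1/(1+c(1)^2)}\le\kappa<1$;*
- *c) $\overline m$ satisfies (8) for some $\kappa\in[4/5,1)$ such that (4) holds at every sample.*

*Then Algorithm 1 is exponentially, and hence asymptotically, stable on $\mathbb X$. More precisely, there is an $\alpha\in(0,1)$, independent of $x_0\in\mathbb X$ and of the initial guess, such that the closed-loop states satisfy*

$$
\|x_i^{\rm cl}\|_Q^2\le(1+\gamma^2)\Big(1-\frac{\alpha}{1+\gamma^2}\Big)^{i}\,\|x_0\|_Q^2 .\tag{9}
$$

Cases a) and b) assume nothing about convergence. Case b) gives the conclusion in the form of [10], with an explicit $\kappa<1$ that is independent of the state, although this $\kappa$ is not a convergence rate. Case c) shows that the logarithmic iteration count is retained whenever a contraction factor does exist.

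**Remark 1.** Apart from misprints, Theorem 2 differs from the statement in [10] in three respects.

1. The factor $\sqrt{\ell^\star}$ in (7) is absent there. The last step of the original proof needs it, and the theorem is false without it (Example 3). A bound with the same scaling is used in [8].
2. Assumption 3 says explicitly that $\mu(x)$ is admissible. This is implicit in the use of (2) in [10] and cannot be omitted (Example 4).
3. In [10], $\kappa$ is a constant satisfying (4), which need not exist (Example 1). If it exists, it can always be enlarged to at least $4/5$. Some lower bound on $\kappa$ is necessary in (8) (Example 3).

**Remark 2.** Constants satisfying (7) always exist. The minimizer $y^\star$ is a continuous piecewise affine function of $x_0$ on the convex set $\mathbb X$ [3]. Thus $\sqrt J$, the norm of the pair $(x_0,y^\star)$, has a Lipschitz constant $L$ with respect to $\|\cdot\|_Q$. Since $J(x_1^\star)\le J(x_0)\le L^2\ell^\star$, one may take $\eta=\tau=2L^2$.

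### 3.5 Performance of Algorithm 1

In each case of Theorem 2, Appendix B provides an explicit $\varepsilon>0$ such that

$$
\|\xi^{\overline m}-y^\star\|\le\varepsilon\|x_0\|_Q,\qquad
\alpha:=1-\eta\sqrt\sigma\,\varepsilon-\tfrac12\tau\sigma\varepsilon^2>0 .\tag{10}
$$

**Corollary 1.** *Under the assumptions of Theorem 2,*

$$
\sum_{i=0}^\infty\ell(x_i^{\rm cl},u_i^{\rm cl},z_i^{\rm cl})\le\frac{(1+\varepsilon)^2}{\alpha}\,J(x_0).
$$

**Proof.** Since $\sqrt\ell$ is a norm, (10) bounds the applied stage cost by $(1+\varepsilon)^2\ell^\star$. By (B.1), the values of $\ell^\star$ along the closed loop sum to at most $J(x_0)/\alpha$. ∎

The factor $(1+\varepsilon)^2$ does not appear in [10, Corollary 1], whose proof identifies the optimal stage cost with the applied one. We do not claim the bound without it.

## 4 Examples

All examples have $N=1$ and no algebraic states, so that $y=(u_0,x_1)$. We use the points $p^m=\frac12(y^m-w(\lambda^m))$ of Appendix A, whose projections onto $\mathbb Y$ are the iterates $\xi^m$.

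**Example 1 (failure of contraction).** Let $x^+=x/2+u_a+u_b$, with $\mathbb X=\mathbb R$, $\mathbb U=[-1,1]^2$, $Q=1$, $R=I$, and $P=2$. Here $\mathcal A=(-1,-1,1)$, and the multiplier $\lambda^\star=-4x_1^\star$ is unique. Since $F(y^\star)\le x_0^2/2$ and $F^\star(\lambda^\star)\le5F(y^\star)$, Assumptions 1–4 hold with $\mu=0$ and $\gamma=2$.

At $x_0=6$ we have $y^\star=(-1,-1,1)$ and $w(\lambda^\star)=(2,2,-1)$. Put $v=(\frac12,-\frac12,0)\in\ker\mathcal A$ and start from $(y^\star+v,\lambda^\star)$, which Step 1 leaves unchanged. Both points $(-\frac32,-\frac32,1)\pm v/2$ project onto $y^\star$. Hence

$$
\xi^m=y^\star,\qquad\lambda^m=\lambda^\star,\qquad y^m=y^\star+(-1)^{m-1}v .
$$

So $V^m$ is a positive constant, and (4) fails for every $\kappa<1$. Peaceman–Rachford iterates are known not to converge in general; see, for example, [5].

**Example 2 (no uniform geometric rate).** Let $x=(a,b)$ and $x^+=(2b+u,0)$, with $\mathbb X=[-1,1]^2$, $\mathbb U=[-1,1]$, $Q=I$, $R=1$, and $P=\operatorname{diag}(1,3)$. Put $v=(-1,1,0)$, which is orthogonal to $\ker\mathcal A$. The minimizer $y^\star=bv$ is also optimal without the inequality constraints, so we may take $w(\lambda^\star)=-y^\star$. Assumptions 1–4 hold with $\mu(x)=-b$ and $\gamma=12$.

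Given $\overline m\ge2$, choose $x_0=(0,1-1/\overline m)$, $y^1=4v$, and $\lambda^1=0$. No rescaling occurs, and $p^1=2v$. If $p^m=tv$ with $t\ge1$, then $\xi^m=v$, and (A.3) gives $p^{m+1}=(t-1/\overline m)v$. Consequently $\xi^{\overline m}=v$ and

$$
\|x_0^+-x_1^\star\|_Q=1/\overline m .
$$

This excludes a state-independent geometric bound such as [10, Lemma 2]. The mechanism is the stalling known from Dykstra's algorithm [1].

**Example 3 (the constants $\eta$ and $\kappa$).** Let $x^+=x+u$, with $\mathbb X=[-r,r]$, $\mathbb U=\mathbb R$, $Q=R=1$, and $P=2$. Then $J(x)=5x^2/3$, and we may take $\mu(x)=-x$, $\gamma=2$, and $\sigma=1$. With $\overline m=1$ and a zero guess, Algorithm 1 applies $u=0$ and returns a zero guess. The state never moves.

Without the factor $\sqrt{\ell^\star}$, inequality (7) holds with $\eta=10r/3$ and any $\tau>0$. For $r=\tau=1/100$ we get $c(\kappa)<1$, so (8) would accept $\overline m=1$ for every $\kappa\in(0,1)$.

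Now take $\mathbb X=\mathbb R$ and use (7) as stated. Then $V^m=0$ for $m\ge2$, so (4) holds for every $\kappa$. As $\kappa\to0$, the threshold in (8) tends to zero and again accepts $\overline m=1$.

**Example 4 (admissibility).** Let $x=(a,b)$ and $x^+=(a+u,u)$, with $\mathbb X=[-1,1]\times\{0\}$, $\mathbb U=\mathbb R$, $Q=I$, $R=1$, and $P=\operatorname{diag}(3,1)$. Assumptions 1, 2, and 4 hold for large $\gamma$, and $\mu(x)=-a$ satisfies the inequality in Assumption 3. However, only $u=0$ is admissible, so no feasible controller moves the state.

## 5 Conclusions

Under Assumptions 1–4, the stability of parallel explicit MPC follows from an elementary bound on the last iterate. With the corrections in Remark 1, this bound yields the threshold of [10], as well as a threshold that contains no contraction factor. The latter remains valid on problems where the auxiliary iterates oscillate or no uniform geometric rate exists.

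## A Proof of Theorem 1

### A.1 A projection and a reflection

Write $w^m=w(\lambda^m)$ and $w^\star=w(\lambda^\star)$, and define

$$
p^m=\tfrac12(y^m-w^m),\qquad \nu^m=p^m-\xi^m,\qquad
p^\star=\tfrac12(y^\star-w^\star),\qquad \nu^\star=p^\star-y^\star .
$$

The objective in Step 2a) equals $2\|\xi-p^m\|^2$ up to a constant, and $y^\star$ minimizes $\|y\|^2+2\langle w^\star,y\rangle$ on $\mathbb Y$. The two optimality conditions are

$$
\langle\nu^m,\xi-\xi^m\rangle\le0,\qquad\langle\nu^\star,\xi-y^\star\rangle\le0\qquad\text{for all }\xi\in\mathbb Y.\tag{A.1}
$$

Put $e_m=\xi^m-y^\star$ and $d_m=\nu^m-\nu^\star$. Stationarity in Step 2b) reads $y^{m+1}-2\xi^m+y^m+w^{m+1}-w^m=0$, that is, $y^{m+1}+w^{m+1}=-2\nu^m$. Subtracting $y^\star+w^\star=-2\nu^\star$ gives

$$
(y^{m+1}-y^\star)+(w^{m+1}-w^\star)=-2d_m .\tag{A.2}
$$

The first bracket lies in $\ker\mathcal A$, and the second is orthogonal to $\ker\mathcal A$. Let $\Omega$ be the reflection that equals $-I$ on $\ker\mathcal A$ and $I$ on its orthogonal complement. It is an isometry with $\Omega^2=I$. Applying it to (A.2) yields

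$$
e_{m+1}+d_{m+1}=p^{m+1}-p^\star=\Omega d_m .\tag{A.3}
$$

We extend (A.3) to $m=0$ by defining $d_0=\Omega(p^1-p^\star)$. By Step 1 and Assumption 4,

$$
\|d_0\|^2=\tfrac14\|y^1-w^1-y^\star+w^\star\|^2\le\|y^1\|^2+\|w^1\|^2+\|y^\star\|^2+\|w^\star\|^2\le2\gamma^2\|x_0\|_Q^2 .\tag{A.4}
$$

### A.2 A summable, nonincreasing sequence

Let $g_m=\langle\nu^m,e_m\rangle$. By (A.1), we have $0\le g_m\le\langle d_m,e_m\rangle$. Taking squared norms in (A.3) therefore gives

$$
\|e_m\|^2+2g_m\le\|d_{m-1}\|^2-\|d_m\|^2\qquad(m\ge1).\tag{A.5}
$$

For $m\ge2$, two consecutive instances of (A.3) give $e_{m+1}+\Omega e_m=\nu^{m-1}-\nu^{m+1}$. Taking the inner product with $e_{m+1}$, we find

$$
\tfrac12\big(\|e_{m+1}\|^2-\|e_m\|^2\big)\le\|e_{m+1}\|^2+\langle\Omega e_m,e_{m+1}\rangle
=\langle\nu^{m-1},e_{m+1}\rangle-g_{m+1}\le g_{m-1}-g_{m+1}.
$$

The first inequality is $\|e_{m+1}+\Omega e_m\|^2\ge0$. The last is (A.1) at index $m-1$ with $\xi=\xi^{m+1}$. Thus

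$$
\mathcal E_m=\|e_m\|^2+2g_m+2g_{m-1}\qquad(m\ge2)
$$

is nonincreasing. Since $\mathcal E_m\ge\|e_m\|^2$, summing (A.5) gives

$$
m\|e_m\|^2\le\|e_m\|^2+\sum_{j=2}^m\mathcal E_j\le2\sum_{j=1}^m\big(\|e_j\|^2+2g_j\big)\le2\|d_0\|^2 .
$$

Together with (A.4), this proves (5) for $m\ge2$. For $m=1$, both (5) and (6) follow from $\|e_1\|\le\|d_0\|$.

Finally, the orthogonality in (A.2) gives $V^m=4\|d_{m-1}\|^2$ for $m\ge2$. If (4) holds, then (A.5) yields

$$
\|e_m\|^2\le\|d_{m-1}\|^2\le\kappa^{m-2}\|d_1\|^2\le\kappa^{m-2}\|d_0\|^2,
$$

which proves (6). ∎

## B Proof of Theorem 2

Suppose first that (10) holds. The definition of $\sigma$ gives

$$
\|x_0^+-x_1^\star\|_Q\le\sqrt\sigma\,\|\xi^{\overline m}-y^\star\|\le\varepsilon\sqrt{\sigma\ell^\star}.
$$

Inserting this in (7) and using (2), we obtain

$$
J(x_0^+)\le J(x_1^\star)+(1-\alpha)\ell^\star\le J(x_0)-\alpha\ell^\star .\tag{B.1}
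$$

By (3) and Assumption 4, we have $\|x_0\|_Q^2\le J(x_0)\le(1+\gamma^2)\|x_0\|_Q^2\le(1+\gamma^2)\ell^\star$. Hence $J(x_0^+)\le\big(1-\alpha/(1+\gamma^2)\big)J(x_0)$, and (9) follows.

It remains to verify (10). In case a), take $\varepsilon=2\gamma/\sqrt{\overline m}$. The error bound follows from (5), and $\alpha\ge1-c(1)/\sqrt{\overline m}>0$.

In the other two cases, take $\varepsilon=\gamma(1+\sqrt\kappa)\kappa^{\overline m/2}$. Then $\alpha\ge1-c(\kappa)\kappa^{\overline m/2}>0$ by (8), and $\varepsilon^2\ge4\gamma^2\kappa^{\overline m+1}$.

In case b), we may assume $\overline m\le c(1)^2$, since otherwise a) applies. Then $\kappa^{\overline m+1}\ge\frac12$, so $\varepsilon^2\ge2\gamma^2$, and the error bound follows from (5).

In case c), we have $\kappa^3\ge\frac12$, so $\varepsilon^2\ge2\gamma^2\kappa^{\overline m-2}$, and the error bound follows from (6). ∎

## C Proof of Proposition 1

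We use Robinson's error bound [14] in the following form. If $G$ is a piecewise affine map between finite-dimensional spaces and has a zero, then on each bounded set $\operatorname{dist}(p,G^{-1}(0))\le\beta\|G(p)\|$ for some $\beta\ge1$.

Let $\Pi$ be the projection onto $\mathbb Y$, and put $\Phi(p)=p^\star+\Omega(p-\Pi p-\nu^\star)$. By (A.3), $p^{m+1}=\Phi(p^m)$. The map $T=\Phi\circ\Phi$ is piecewise affine, and its fixed point set $\mathcal F$ contains $p^\star$.

For any $p$ and any $q\in\mathcal F$, set $e=\Pi p-\Pi q$ and $e'=\Pi\Phi(p)-\Pi\Phi(q)$. We have $\Phi(p)-\Phi(q)=\Omega(p-q-e)$, and $\langle p-q-e,e\rangle\ge0$ by the optimality condition of the projection. Applying these two facts twice gives

$$
p-Tp=e+\Omega e',\qquad
\|Tp-q\|^2\le\|p-q\|^2-\|e\|^2-\|e'\|^2\le\|p-q\|^2-\tfrac12\|p-Tp\|^2 .
$$

Taking $p\in\mathcal F$ and $q=p^\star$ shows that $\Pi=y^\star$ on $\mathcal F$. Hence $\|\xi^m-y^\star\|\le\operatorname{dist}(p^m,\mathcal F)$.

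The sequence $p^m$ is bounded by (A.3) and (A.5). Take $p=p^m$, let $q$ be a nearest point of $\mathcal F$, and apply the error bound to $G=I-T$. This gives

$$
\operatorname{dist}(p^{m+2},\mathcal F)^2\le\Big(1-\frac1{2\beta^2}\Big)\operatorname{dist}(p^m,\mathcal F)^2,
$$

and the proposition follows. ∎
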